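# A Short Proof that Equilibrium Prices for Leontief Markets Can Be Computed Efficiently

Claude

*Autonomous unpublished manuscript*

**Abstract.** Codenotti and Varadarajan showed that a Fisher market with Leontief utilities has an equilibrium, that a concave program describes the equilibrium utilities, and that, for rational data, an approximate equilibrium can be found in polynomial time. We give a short, self-contained proof of all three statements. It uses no duality theorem, no ellipsoid method and no theory of self-concordance. We start from high prices and move them by Newton steps, and we observe that convexity of demand and Walras' law determine the error of such a step exactly. The only outside algorithm we need is Gaussian elimination.

## 1 Introduction

In the market model that Fisher proposed in 1891 [2], buyers bring fixed sums of money to a market stocked with divisible goods. An equilibrium assigns prices to the goods and baskets to the buyers so that the whole stock is handed out and no buyer can afford a basket she prefers to her own.

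Codenotti and Varadarajan [4] studied buyers with *Leontief utilities*, who consume goods only in fixed proportions. They proved that the equilibrium utilities maximize a weighted geometric mean over a polytope, and deduced that an approximate equilibrium can be computed in polynomial time. Approximation is necessary, since they also exhibit a market whose equilibrium utilities are irrational. Their proof applies Farkas' Lemma and a Taylor expansion in each direction of the characterization. It then calls the ellipsoid method twice, for the utilities and for the prices.

In this paper we prove their theorem, including the bound on the bit complexity, from first principles. The argument has three steps:

1. We set prices so high that the unsold stock of every good is worth roughly the same amount $\mu$.
2. We decrease $\mu$ geometrically, and restore this balance each time by solving one linear system.
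3. We stop when $\mu$ is small, which gives an approximate equilibrium. Passing to the limit gives an exact one, and the inequality of arithmetic and geometric means identifies its utilities.

The difficulty lies in the second step, and one observation disposes of it. Since demand is convex in the prices, the errors left by a Newton step all have the same sign. By Walras' law their sum is a linear function of the prices. We can therefore compute the total error instead of estimating it.

Section 2 reviews earlier proofs and the ideas we borrow. Section 3 contains the theorem and its complete proof. Section 4 notes that the analysis of the iteration also applies to CES utilities with elasticity at most one.

## 2 Background and earlier proofs

The concave program goes back to Eisenberg and Gale [9] for linear utilities and to Eisenberg [8] for homogeneous ones. The shortest existence proof we know works with its dual [3, 5, 10]. In the notation of Section 3, one minimizes $p\cdot q-\sum_i e_i\log(p\cdot a_i)$ over $p\ge 0$, and the first-order conditions are the equilibrium conditions. If existence is all one wants, this is shorter than going through an algorithm. Our simplification concerns the whole theorem, whose hard part is the running time.

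For the running time we know of three approaches.

- **The ellipsoid method**, as in [4]. A full proof needs the volume argument, the analysis of finite precision, and a passage from a nearly optimal point to a near-equilibrium.
- **Interior-point methods.** Ye [14, 15] reduces the market to a weighted analytic center problem and solves it by a modified primal-dual method; see also Anstreicher [1]. This requires both allocations and prices as variables, a suitable starting pair, and a treatment of unequal weights. One can also appeal to the general theory of Nesterov and Nemirovskii [11].
- **Gradient methods** [3, 10]. Their known bounds are polynomial in $1/\varepsilon$ or depend on condition numbers of the market, so they do not give time polynomial in the input length and $\log(1/\varepsilon)$.

Our iteration is the classical short-step logarithmic barrier method, applied to the dual program. We claim no novelty for the method or for the form of its iteration bound. Interior-point methods that update only prices have also been proposed by Zhang, He, Jiang and Ye [16], whose work we know only in outline.

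The closest analysis we know is the elementary one of Roos and Vial [13] for linear programming, and identity (4) below is the analogue of the formula for the duality gap after a full Newton step in that setting. That a Newton step for a convex map errs on one side only is also classical [12, §13.3]. Our contribution is to combine these two facts for a market. As a result, the only state is the price vector and $\mu$, the starting point is explicit, and progress is measured in the ordinary Euclidean norm. The argument with means in Section 3.4 is standard; compare the treatment of log-optimal portfolios in [6].

## 3 Main Results

### 3.1 Preliminaries

Inequalities between vectors are componentwise. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_1$ for the sum of absolute values, so that $\|x\|\le\|x\|_1$.

There are $n$ goods, with supplies $q=(q_1,\dots,q_n)>0$, and $m$ buyers. Buyer $i$ has money $e_i>0$ and a nonzero vector $a_i=(a_{1i},\dots,a_{ni})\ge0$. Her utility for a basket $x\ge 0$ is

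$$u_i(x)=\min_{j:\,a_{ji}>0} \frac{x_j}{a_{ji}} .$$

Let $E=\sum_i e_i$, and let $A$ be the matrix with columns $a_i$. A basket has utility at least $t\ge0$ exactly when it is at least $ta_i$. So at prices $\pi\ge0$ the best utility that buyer $i$ can afford is $e_i/(\pi\cdot a_i)$, and it is unbounded if $\pi\cdot a_i=0$.

Prices $\pi\ge0$ and baskets $x_1,\dots,x_m\ge 0$ form an *$\varepsilon$-equilibrium* if $\sum_i x_i=q$ and, for every $i$,

$$\pi\cdot x_i\le e_i,\qquad \pi\cdot a_i>0,\qquad (1+\varepsilon)\,u_i(x_i)\ge \frac{e_i}{\pi\cdot a_i}.$$

An *equilibrium* is a $0$-equilibrium. Note that supplies and budgets are respected exactly even when $\varepsilon>0$. The concave program of [4], called CP, is

$$\text{maximize }\ \Phi(\beta)=\prod_i\beta_i^{\,e_i/E}\qquad\text{subject to }\ A\beta\le q,\quad \beta\ge0 .$$

**Theorem 1** (Codenotti and Varadarajan). *In every market as above the following hold.*

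*(a) CP has a unique optimal solution $\hat\beta$. There is a vector $\hat\pi\ge0$ that vanishes on the goods with $(A\hat\beta)_j<q_j$ and satisfies $\hat\beta_i(\hat\pi\cdot a_i)=e_i$ for all $i$. For any such $\hat\pi$, giving $\hat\beta_ia_i$ to each buyer $i$ and dividing the remaining goods arbitrarily yields an equilibrium.*

*(b) At every equilibrium, buyer $i$ has utility $\hat\beta_i$.*

*(c) If the data are rational and $\varepsilon=2^{-k}$ for an integer $k\ge1$, then an $\varepsilon$-equilibrium can be computed in time polynomial in the input length and $k$. The same holds for an approximation to $\hat\beta$ with relative error at most $\varepsilon$ in each coordinate.*

The proof works with a relaxed form of the feasibility problem in [4, §3.3]. We call a pair of vectors $\beta\ge0$, $\pi\ge0$ an *$\varepsilon$-solution* if

$$A\beta\le q,\qquad \beta_i\,(\pi\cdot a_i)=e_i\ \text{ for all } i,\qquad \pi\cdot q\le(1+\varepsilon)E. \tag{1}$$

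The middle condition gives $\pi\cdot A\beta=E$. Thus (1) says that the buyers' demands can be met, and that the unsold goods are worth at most $\varepsilon E$.

### 3.2 Computing the Equilibrium

At prices $p>0$ the total demand is

$$z(p)=\sum_i \frac{e_i}{p\cdot a_i}\,a_i ,$$

and it obeys Walras' law, $p\cdot z(p)=E$. For $\mu>0$, define vectors $f(p)$ and $r(p,\mu)$ by

$$f_j(p)=z_j(p)+\frac{\mu}{p_j},\qquad r_j(p,\mu)=p_j\bigl(f_j(p)-q_j\bigr)=\mu-p_j\bigl(q_j-z_j(p)\bigr).$$

So $r_j$ is the amount by which the value of the unsold stock of good $j$ falls short of $\mu$. By Walras' law,

$$\sum_j r_j(p,\mu)=E+n\mu-p\cdot q. \tag{2}$$

The Newton step for the equation $f(p)=q$ is the solution $h$ of

$$Hh=f(p)-q,\qquad\text{where}\quad H=\sum_i\frac{e_i}{(p\cdot a_i)^2}\,a_ia_i^{T}+\mu\,\mathrm{diag}\bigl(p_j^{-2}\bigr). \tag{3}$$

The matrix $H$ is symmetric and positive definite, and direct multiplication shows that $Hp=f(p)$.

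**Claim 2.** *Let $p>0$ and $r=r(p,\mu)$, and suppose that $\|r\|<\mu$. Then $p+h>0$, and $r'=r(p+h,\mu)$ satisfies $r'\ge0$ and $\|r'\|_1\le\|r\|^2/\mu$.*

*Proof.* Let $v_j=h_j/p_j$. By (3) and the Cauchy–Schwarz inequality,

$$\mu\|v\|^2\le h\cdot Hh=v\cdot r\le\|v\|\,\|r\|.$$

Hence $\|v\|\le\|r\|/\mu<1$, which gives $p+h>0$, and also $h\cdot Hh\le\|r\|^2/\mu$.

Each $f_j$ is a nonnegative combination of the functions $1/(p\cdot a_i)$ and $1/p_j$. Apply to each of them the inequality $1/(y+s)\ge 1/y-s/y^2$, valid when $y>0$ and $y+s>0$. We get $f(p+h)\ge f(p)-Hh=q$, that is, $r'\ge0$.

So $\|r'\|_1=\sum_j r'_j$, which by (2) equals $\sum_j r_j-h\cdot q$. Moreover $\sum_j r_j=p\cdot Hh=h\cdot Hp=h\cdot f(p)$. Therefore

$$\|r'\|_1=h\cdot\bigl(f(p)-q\bigr)=h\cdot Hh, \tag{4}$$

and we have already bounded the right side by $\|r\|^2/\mu$. □

#### The Algorithm

Given $0<\varepsilon<1$, let $\theta=1/(12\lceil\sqrt n\,\rceil)$ and $\eta=\varepsilon/(48n^2)$. Start with $\mu=2E$ and $p_j=\mu/q_j$. While $3n\mu>2\varepsilon E$, do the following:

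1. Solve (3) and replace $p$ by $p+h$.
2. Round each $p_j$ up to $\lceil\log_2(1/\eta)\rceil+1$ significant binary digits. This multiplies it by a factor in $[1,1+\eta]$.
3. Replace $\mu$ by $(1-\theta)\mu$.

Output $\pi=p$ and $\beta_i=e_i/(p\cdot a_i)$. Step 2 serves only to keep the numbers short.

**Claim 3.** *The algorithm outputs an $\varepsilon$-solution after at most $\lceil\theta^{-1}\ln(3n/\varepsilon)\rceil$ iterations. For rational data and $\varepsilon=2^{-k}$, its running time is polynomial in the input length and $k$.*

*Proof.* The bound on the iterations holds because $\mu=2E(1-\theta)^t$ after $t$ of them. We show that initially, and after every iteration,

$$p>0\qquad\text{and}\qquad\|r(p,\mu)\|\le\mu/2. \tag{5}$$

Initially $r_j=p_jz_j(p)\ge0$, so $\|r\|_1=E=\mu/2$. Now consider an iteration that begins with (5).

After Step 1, Claim 2 gives $p>0$, $r\ge0$ and $\|r\|\le\mu/4$. By (2) we also have $p\cdot q\le E+n\mu\le(2n+1)E$.

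For Step 2, write

$$r_j=\mu-p_jq_j+\sum_i e_i\,\frac{p_ja_{ji}}{p\cdot a_i}.$$

Rounding multiplies each term other than $\mu$ by a factor between $1/(1+\eta)$ and $1+\eta$. The absolute values of these terms, summed over all $j$, total $p\cdot q+E\le 4nE$. So $r$ moves by at most $4nE\eta=\varepsilon E/(12n)$, which is less than $\mu/8$ by the loop condition.

Step 3 lowers each $r_j$ by $\theta\mu$, and so moves $r$ by $\theta\sqrt n\,\mu\le\mu/12$. At the end of the iteration, therefore,

$$\|r\|\le\Bigl(\frac14+\frac18+\frac1{12}\Bigr)\mu=\frac{11}{24}\,\mu\le\frac{(1-\theta)\mu}{2},$$

where $\mu$ denotes the old value. This proves (5).

By (5), every good satisfies

$$\mu/2\le p_j\bigl(q_j-z_j(p)\bigr)\le3\mu/2.$$

Hence $z(p)\le q$ and $p\cdot q\le E+3n\mu/2$. On termination $3n\mu/2\le\varepsilon E$. Since the output has $A\beta=z(p)$, it satisfies (1).

Finally, $\mu$ always lies between $\varepsilon E/(2n)$ and $2E$, so the last display keeps $p_jq_j$ between $\varepsilon E/(4n)$ and $(3n+1)E$. The rounded prices thus have polynomial length, and so does $\mu=2E(1-\theta)^t$. Each iteration forms and solves a nonsingular rational linear system of polynomial length, which Gaussian elimination does in polynomial time [7]. □

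### 3.3 From Solutions to Equilibria

**Claim 4.** *An $\varepsilon$-solution $(\beta,\pi)$ yields an $\varepsilon$-equilibrium, with prices $\pi/c$ and baskets $x_i=\beta_ia_i+(e_i/E)(q-A\beta)$, where $c=\pi\cdot q/E$.*

*Proof.* The baskets are nonnegative and sum to $q$. Since $\pi\cdot A\beta=E$, we have $1\le c\le1+\varepsilon$ and $\pi\cdot x_i=e_i+e_i(c-1)=ce_i$. So at prices $\pi/c$ buyer $i$ spends exactly $e_i$. The best utility she can afford is $c\beta_i$, and she receives at least $\beta_i$. □

Claims 3 and 4 prove the first statement of Theorem 1(c).

**Claim 5.** *Every market has a $0$-solution.*

*Proof.* Claim 3 provides an $\varepsilon$-solution for each $0<\varepsilon<1$; this does not require rational data. All these pairs lie in a bounded set, because $\beta_ia_i\le q$ with $a_i\ne0$, and $\pi\cdot q\le2E$ with $q>0$. Any limit point as $\varepsilon\to0$ satisfies (1) with $\varepsilon=0$. □

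### 3.4 The Utilities at Equilibrium

Let $(\beta,\pi)$ be an $\varepsilon$-solution. Then $\beta>0$, and every $\gamma$ that is feasible for CP satisfies

$$\sum_i\frac{e_i}{E}\,\frac{\gamma_i}{\beta_i}=\frac{\pi\cdot A\gamma}{E}\le\frac{\pi\cdot q}{E}\le1+\varepsilon. \tag{6}$$

*Proof of Theorem 1.* Let $(\beta,\pi)$ be any $0$-solution, and let $\gamma$ be feasible for CP. By (6) and the weighted inequality of arithmetic and geometric means, $\Phi(\gamma)/\Phi(\beta)\le1$. Equality forces all the ratios $\gamma_i/\beta_i$ to be equal, and hence equal to $1$. So the first component of every $0$-solution is the unique optimum $\hat\beta$ of CP.

(a) Claim 5 now gives a $0$-solution $(\hat\beta,\hat\pi)$. We have $\hat\pi\cdot(q-A\hat\beta)\le0$, and both factors are nonnegative vectors. So $\hat\pi$ vanishes on the goods that are left over. For any $\hat\pi$ with the properties in (a), the leftover goods are free. However they are divided, buyer $i$ pays exactly $e_i$ and obtains utility at least $\hat\beta_i=e_i/(\hat\pi\cdot a_i)$, which is the best she can afford.

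(b) Take an equilibrium with prices $\pi$ and baskets $x_i$, and let $\beta_i=u_i(x_i)$. Optimality of the baskets gives $\beta_i(\pi\cdot a_i)=e_i$. Also $A\beta\le\sum_ix_i=q$ and $\pi\cdot q=\sum_i\pi\cdot x_i\le E$. So $(\beta,\pi)$ is a $0$-solution, and $\beta=\hat\beta$.

(c) It remains to approximate $\hat\beta$. Use Claim 3 to compute a $\delta$-solution $(\beta,\pi)$, where $\delta$ is the largest power of two not exceeding $\varepsilon^2\min_ie_i/(2E)$. Let $t_i=\beta_i/\hat\beta_i$. Apply (6) to $(\hat\beta,\hat\pi)$ with $\gamma=\beta$, and to $(\beta,\pi)$ with $\gamma=\hat\beta$. Adding the two inequalities and subtracting $2$ gives

$$\sum_i \frac{e_i}{E}\,\frac{(t_i-1)^2}{t_i}\le\delta .$$

Thus $(t_i-1)^2/t_i\le\varepsilon^2/2<1/2$ for every $i$. This implies $t_i<2$, and then $|t_i-1|\le\varepsilon$. □

## 4 Generalizations

The analysis of the iteration uses only a few properties of the demand. The next statement counts iterations in exact real arithmetic and makes no claim about bit complexity.

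**Theorem 6.** *Let $z$ be a differentiable map from positive price vectors to nonnegative vectors, with Jacobian $J(p)$. Suppose that $p\cdot z(p)=E>0$, that each $z_j$ is convex, and that $h\cdot J(p)h\le0$ for all $p$ and $h$. Run the algorithm without Step 2 and with $H=-J(p)+\mu\,\mathrm{diag}(p_j^{-2})$. Within the number of iterations in Claim 3, it reaches $p>0$ with $z(p)\le q$ and $p\cdot q\le(1+\varepsilon)E$.*

*Proof.* Besides Walras' law, the proof of Claim 2 uses three facts. The first is $h\cdot Hh\ge\mu\|v\|^2$, which follows from the hypothesis on $J$ and makes $H$ invertible. The second is $f(p+h)\ge f(p)-Hh$, which is convexity. The third is $p\cdot Hh=h\cdot f(p)$, which holds because differentiating Walras' law gives $J^Tp=-z(p)$. The proof of (5) and of the final bounds is unchanged, except that there is no rounding error. □

A buyer with money $e$ and a CES utility with weights $\alpha_j>0$ and elasticity $\sigma$ demands

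$$x_j(p)=\frac{e\,\alpha_jp_j^{-\sigma}}{\sum_l\alpha_lp_l^{1-\sigma}} .$$

For $0\le\sigma\le1$ the denominator is concave, so $\log x_j$ is convex, and hence so is $x_j$. The Jacobian is $-\sigma\,\mathrm{diag}(x_j/p_j)-(1-\sigma)xx^T/e$, which is negative semidefinite. The hypotheses of Theorem 6 are preserved when demands are added. The theorem therefore covers any mixture of such buyers, including Leontief ($\sigma=0$) and Cobb-Douglas ($\sigma=1$) buyers. It does not cover $\sigma>1$, and we do not reprove the extension to general scalable utilities that is sketched in [4, §4].

## 5 Conclusions

For Fisher markets with Leontief utilities, we have derived the existence of an equilibrium, its description by a concave program, and its approximation in polynomial time from one elementary claim about a Newton step. The algorithm solves $O(\sqrt n\log(2n/\varepsilon))$ linear systems in $n$ unknowns. This count does not depend on the number of buyers, their budgets or their preferences.
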